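\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\re}{Re}

\title[Stability and limit cycles for an HIV model]{Sharp stability conditions and limit cycles for an HIV model with a perturbed trilinear antibody growth function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the HIV model of Allali, Harroudi and Torres, the growth of the cytotoxic T-lymphocytes (CTLs) and of the antibodies is proportional to the concentration $x$ of uninfected cells. We replace these two factors by smooth, positive, nondecreasing functions $F(x)$ and $G(x)$. Given the death rates $d$, $a$ and $h$ of uninfected cells, infected cells and CTLs, we find all pairs $(F,G)$ for which every positive equilibrium is locally asymptotically stable, whatever the other parameters. If $F(x)=x$, $a\ge d$ and $h>4a$, the trilinear antibody growth function is the only one with this property. If $F(x)/x$ and $G(x)/x$ are nonincreasing, instability requires that more than four fifths of the CD4$^+$ cells be infected, and this fraction is sharp. Next, for $F(x)=x$ and $h>4a$, we show that every analytic $G$ with $G(x)/x$ decreasing produces a stable limit cycle for suitable parameters. Finally, in the same case, we construct concave functions $G$, arbitrarily close to $x$, and parameters for which a stable equilibrium coexists with arbitrarily many stable limit cycles.
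\end{abstract}

\maketitle

\section{Introduction}

The CD4$^+$ T cells play two roles in an infection by the human immunodeficiency virus (HIV). They are the target of the virus, and they provide the help that cytotoxic T-lymphocytes (CTLs) and antibodies need in order to expand. The classical model with both immune responses \cite{Wod} keeps only the first role, so that immune growth is bilinear. For models of that type, Lyapunov functions give global convergence to an equilibrium; see, e.g., \cite{ZX}. Culshaw, Ruan and Spiteri \cite{CRS} accounted for the second role through a trilinear CTL growth term. Allali, Harroudi and Torres added the free virus \cite{AHT18}, and later the antibodies, with a trilinear growth function as the main new feature \cite{AHT}. Their stability analysis ends with the statement that the equilibrium with both responses is locally asymptotically stable whenever it is positive \cite[Proposition~6]{AHT}.

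Exact proportionality between help and the number of helper cells is an idealization. Help may saturate, for instance. Since a saturating law lies between the bilinear and the trilinear ones, one may expect the stability statement to extend to it. To determine how far the statement does extend, we consider the system
\begin{equation}\label{sy}
\left\{\begin{aligned}
\dot x&=\lambda-dx-\beta xv,\\
\dot y&=\beta xv-ay-pyz,\\
\dot v&=aNy-\mu v-qvw,\\
\dot z&=cF(x)yz-hz,\\
\dot w&=gG(x)vw-\alpha w.
\end{aligned}\right.
\end{equation}
The unknowns $x,y,v,z,w$ measure uninfected cells, infected cells, free virus, CTLs and antibodies. All parameters are positive. We call $d,a,\mu,h$ the \emph{death rates}. The others are the \emph{free parameters}: the source $\lambda$, the infection rate $\beta$, the burst size $N$, the killing and neutralization rates $p,q$, the activation rates $c,g$, and the antibody decay rate $\alpha$.

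The \emph{helper functions} $F$ and $G$ are always smooth, positive and nondecreasing on $(0,\infty)$. Their elasticities are
\[
m(x)=\frac{xF'(x)}{F(x)},\qquad n(x)=\frac{xG'(x)}{G(x)}.
\]
A helper function is \emph{sublinear} if its elasticity is at most $1$, as is the case for every concave one. The bilinear model is $F=G=1$, and the model of \cite{AHT} is $F=G=x$. A \emph{coexistence state} is an equilibrium with five positive components. A \emph{stable limit cycle} is a nonconstant, positive, orbitally asymptotically stable periodic orbit.

Theorem~\ref{thm:class} gives a necessary and sufficient condition, on $F$, $G$ and the death rates, for the coexistence states to be stable for all free parameters. Suppose that $F(x)=x$ and $a\ge d$, as in the parameter ranges of \cite{AHT}. Then every sublinear $G$ is allowed if $h\le4a$, while only the multiples of $x$ are allowed if $h>4a$. In the second case the result of \cite{AHT} cannot be extended to any other helper function for the antibodies. Theorem~\ref{thm:45} is a sharp lower bound: for sublinear $F$ and $G$, an unstable coexistence state has $y^*>4x^*$.

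For $F(x)=x$ and $h>4a$ we also describe what can replace stability. Each analytic, sublinear, nonlinear $G$ has a stable limit cycle for some free parameters (Theorem~\ref{thm:one}). Suitable, arbitrarily small concave perturbations of $G(x)=x$ have, for some free parameters, arbitrarily many stable limit cycles together with a stable coexistence state (Theorem~\ref{thm:many}).

Oscillations in within-host models have a long history \cite{Liu}. Known mechanisms include proliferation of the target cells \cite{WL} and delays in the immune response \cite{HT}. System \eqref{sy} has neither. In related settings, five limit cycles were recently obtained for an SIRS model \cite{YTZ}, and arbitrarily many stable equilibria for threshold networks with a free response function \cite{Av}. We know of no earlier classification of the helper functions in \eqref{sy}. Our tools are classical: positive real functions \cite{AV}, Fenichel's invariant manifolds \cite{Fen}, the Poincar\'e--Pontryagin--Melnikov integral \cite{GH}, and Bautin's method of successive perturbations, as applied to Li\'enard equations in \cite{BL}.

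Section~\ref{sec:2} treats well-posedness, and Section~\ref{sec:3} the stability of the coexistence states. The limit cycles are constructed in Section~\ref{sec:4}. Section~\ref{sec:5} contains an explicit example, and Section~\ref{sec:6} some closing remarks.

\section{Well-posedness of solutions}\label{sec:2}

The boundedness result of \cite{AHT} carries over to general helper functions.

\begin{proposition}
Solutions of \eqref{sy} with positive initial data exist, are positive and are bounded for $t\ge0$. If $G$ is sublinear, there is at most one coexistence state.
\end{proposition}

\begin{proof}
While the solution is positive, the inequalities $\dot x+\dot y\le\lambda-\min(a,d)(x+y)$ and $\dot v\le aNy-\mu v$ bound $x$, $y$ and $v$. The first equation then bounds $\dot x$ and keeps $x$ in a compact subset of $(0,\infty)$. For $Z=F(x)y+pz/c$ and $W=G(x)v+qw/g$, we obtain, with some constant $C$,
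\begin{align*}
\dot Z&=F'(x)\dot xy+F(x)(\beta xv-ay)-phz/c\le C-hZ,\\
\dot W&=G'(x)\dot xv+G(x)(aNy-\mu v)-q\alpha w/g\le C-\alpha W.
\end{align*}
Hence $z$ and $w$ are bounded. The logarithmic derivative of each component is now bounded below, so no component vanishes in finite time.

At a coexistence state, $v=\alpha/(gG(x))$ and $\lambda=dx+\alpha\beta x/(gG(x))$. The last expression is strictly increasing in $x$ when $G$ is sublinear. This determines $x$, and then the other components.
\end{proof}

\section{Analysis of the model}\label{sec:3}

\subsection{The characteristic equation}

To a coexistence state $E^*=(x^*,y^*,v^*,z^*,w^*)$ we attach the numbers $m=m(x^*)$, $n=n(x^*)$ and
\begin{gather*}
b=\beta v^*,\qquad A=a+pz^*,\qquad M=\mu+qw^*,\\
k=h(A-a),\qquad l=\alpha(M-\mu),\qquad \sigma=d+(1-n)b.
\end{gather*}
The second equation of \eqref{sy} gives $y^*/x^*=b/A$.

For fixed helper functions and death rates, \emph{all values $x^*>0$, $b>0$, $A>a$, $M>\mu$, $l>0$ occur}. Indeed, take $\beta=p=q=1$, $E^*=(x^*,bx^*/A,b,A-a,M-\mu)$ and
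\[
\lambda=(d+b)x^*,\quad N=\frac{Mb}{ay^*},\quad c=\frac{h}{F(x^*)y^*},\quad
\alpha=\frac{l}{M-\mu},\quad g=\frac{\alpha}{G(x^*)b}.
\]

In logarithmic coordinates, the Jacobian matrix at $E^*$ is
\[
\begin{pmatrix}
-d-b&0&-b&0&0\\
A&-A&A&a-A&0\\
0&M&-M&0&\mu-M\\
hm&h&0&0&0\\
\alpha n&0&\alpha&0&0
\end{pmatrix}.
\]
Put $D(s)=s^2+As+k$. Eliminating the last two variables, we find the characteristic polynomial
\begin{equation}\label{chi}
\chi(s)=D(s)\bigl[s(s+M)(s+d+b)+l(s+\sigma)\bigr]-Ms\bigl[As(s+d)+mkb\bigr].
\end{equation}
Equivalently,
\begin{equation}\label{split}
\frac{\chi(s)}{s(s+\sigma)D(s)}=s+\frac{nbs}{s+\sigma}+\frac ls+M\Psi(s),
\end{equation}
where
\[
\Psi(s)=\frac{P(s)}{(s+\sigma)D(s)},\qquad P(s)=(s^2+k)(s+d)+b\bigl(D(s)-mk\bigr).
\]
For $s=i\omega$, write $\zeta=\omega^2$ and $e=k-\zeta$. Then $D=e+iA\omega$ and
$\overline{(s+\sigma)D}=e\sigma-A\zeta-i\omega(e+A\sigma)$. Multiplying by $P$, we see that $\Phi(\zeta)=|(s+\sigma)D|^2\re\Psi$ is given by
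\begin{equation}\label{Phi}
\Phi(\zeta)=e^2(\zeta+d\sigma)+A(\sigma-d)\zeta e+b\bigl[\sigma Q(\zeta)+mAk\zeta\bigr],
\end{equation}
with
\[
Q(\zeta)=e(e-mk)+A^2\zeta.
\]
Note that $\Phi$ does not depend on $M$ or $l$.

\begin{proposition}\label{prop:test}
Let $m,n\in[0,1]$.
\begin{enumerate}
\item If $\Phi>0$ on $(0,k)$, then $E^*$ is locally asymptotically stable.
\item If $\Phi<0$ somewhere in $(0,k)$, then $\chi$ has a root with positive real part for some $M>\mu$ and $l>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) We have $0\le\sigma-d\le\min(b,\sigma)$. If $\zeta\ge k$, then $e\le0$ and $Q\ge A^2\zeta$, so
\[
\Phi\ge\zeta\bigl[e^2+A(\sigma-d)e+b\sigma A^2\bigr]
\ge\zeta A^2\bigl[b\sigma-(\sigma-d)^2/4\bigr]>0.
\]
Moreover, $\Psi(0)=(d+(1-m)b)/\sigma>0$. Thus $\re\Psi>0$ on the whole imaginary axis. The poles of $\Psi$ lie in the open left half-plane and $\Psi(\infty)=1$. By the minimum principle, $\re\Psi>0$ for $\re s\ge0$. The other three terms on the right of \eqref{split} have nonnegative real part for $\re s\ge0$, $s\ne0$. Since $\chi(0)=l\sigma k>0$, all roots of $\chi$ have negative real part.

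(2) Let $\Phi(\omega_0^2)<0$ with $0<\omega_0<\sqrt k$, and let $s=i\omega$ with $0<\omega\le\omega_0$. Both $s+\sigma$ and $D$ have their arguments in $(0,\pi/2)$. The two summands $e(s+d)$ and $b(D-mk)$ of $P$ lie in the upper half-plane, and their arguments are at least $\arg(s+\sigma)$ and $\arg D$, respectively. Therefore
\[
\arg\Psi:=\arg P-\arg(s+\sigma)-\arg D\in(-\pi/2,\pi).
\]
This argument is continuous and tends to $0$ as $\omega\to0$. It exceeds $\pi/2$ at $\omega_0$, because $\re\Psi(i\omega_0)<0$.

Consequently, for small $\varepsilon>0$, the argument of $s\Psi(s)$ goes continuously from $0$ to a value above $\pi$ along the segment from $\varepsilon$ to $\varepsilon+i\omega_0$. At some point $s_0$ of this segment, $s_0\Psi(s_0)=-L$ with $L>0$. Take $l=LM$ and let $M\to\infty$. Then $\chi/M$ converges locally uniformly to the nonzero polynomial $sP+L(s+\sigma)D$, which vanishes at $s_0$. By Rouch\'e's theorem, $\chi$ has a root near $s_0$ for large $M$.
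\end{proof}

\subsection{Growth functions that guarantee stability}

Fix the helper functions and the death rates. We say that \emph{property} (S) holds if, for all values of the free parameters, every coexistence state is locally asymptotically stable. Where $m(x)\le1$, we put
\[
\eta(x)=1-\sqrt{1-m(x)}.
\]

\begin{theorem}\label{thm:class}
Property {\rm(S)} holds if and only if, at every $x>0$, we have $m\le1$, $n\le1$ and
\begin{equation}\label{cond}
2\sqrt{\frac ah}\ \ge\
\begin{cases}
\eta&\text{if }n<1,\\[2pt]
\eta-(2-\eta)\dfrac ad&\text{if }n=1.
\end{cases}
\end{equation}
If one of these conditions fails at $x$, then for some free parameters there is a coexistence state with $x^*=x$ that has an eigenvalue with positive real part.
\end{theorem}

\begin{proof}
If $n>1$, then $\sigma<0$ for large $b$. Hence $\chi(0)<0$, and $\chi$ has a positive root. If $m>1$, take $b$ so large that $d+(1-m)b<0$. For $l=0$ we have $\chi(0)=0$ and $\chi'(0)=Mk(d+(1-m)b)<0$, so $\chi$ is negative at some $s>0$. This persists for small $l>0$, and again $\chi$ has a positive root.

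Now let $m,n\in[0,1]$. From
\[
\frac{Q(\zeta)}\zeta=\zeta+\frac{(1-m)k^2}{\zeta}-(2-m)k+A^2
\]
and $\eta^2=2-m-2\sqrt{1-m}$, we obtain
\begin{equation}\label{Delta}
\inf_{0<\zeta<k}\Bigl(\frac{Q(\zeta)}\zeta+\frac{mAk}\sigma\Bigr)
=A^2-k\Bigl(\eta^2-\frac{mA}\sigma\Bigr)=:\Delta(A,\sigma).
\end{equation}
We also allow $\sigma=\infty$ in this formula. The sum of the first two terms in \eqref{Phi} is positive on $(0,k)$. By Proposition~\ref{prop:test},
\begin{equation}\label{suff}
\Delta(A,\sigma)\ge0\quad\Longrightarrow\quad E^*\text{ is locally asymptotically stable.}
\end{equation}

We claim that, for each $\sigma\in(0,\infty]$,
\begin{equation}\label{claim}
\Delta(A,\sigma)\ge0\text{ for all }A>a
\quad\Longleftrightarrow\quad
\eta-(2-\eta)\frac a\sigma\le2\sqrt{\frac ah}.
\end{equation}
Both sides are true if $\eta=0$. Otherwise, put $\xi=a/A\in(0,1)$ and $\xi_0=(2-\eta)a/(\eta\sigma)$. Since $k=h(A-a)$ and $m=\eta(2-\eta)$,
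\[
\frac{\Delta(A,\sigma)}{A^2}=1-\frac{h\eta^2}{a}(1-\xi)(\xi-\xi_0).
\]
The supremum of $(1-\xi)(\xi-\xi_0)$ over $(0,1)$ is $\max(1-\xi_0,0)^2/4$, which proves \eqref{claim}.

If $n=1$, then $\sigma=d$. If $n<1$, we use $\Delta(A,\sigma)\ge\Delta(A,\infty)$. In both cases \eqref{cond} implies stability, by \eqref{suff} and \eqref{claim}.

Conversely, suppose that \eqref{cond} fails. If $n=1$, then \eqref{Delta} and \eqref{claim} provide $A>a$ and $\zeta\in(0,k)$ such that
\[
\lim_{b\to\infty}\Phi(\zeta)/b=dQ(\zeta)+mAk\zeta<0.
\]
If $n<1$, they provide $A>a$ and $\zeta\in(0,k)$ such that
\[
\lim_{b\to\infty}\Phi(\zeta)/b^2=(1-n)Q(\zeta)<0.
\]
It remains to fix a large $b$ and to apply Proposition~\ref{prop:test}(2).
\end{proof}

The right-hand side of \eqref{cond} jumps at $n=1$. This jump singles out the trilinear antibody growth function.

\begin{corollary}\label{cor:rigid}
Let $F(x)=x$.
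\begin{enumerate}
\item If $h\le4a$, then {\rm(S)} holds exactly when $G$ is sublinear.
\item If $h>4a$ and $1-a/d\le2\sqrt{a/h}$, then {\rm(S)} holds exactly when $G$ is a multiple of $x$. The second inequality is automatic for $a\ge d$.
\item If $1-a/d>2\sqrt{a/h}$, then {\rm(S)} fails for every $G$.
\end{enumerate}
\end{corollary}

\begin{proof}
Put $\eta=1$ in \eqref{cond}, and note that $n\equiv1$ only for the multiples of $x$.
\end{proof}

In particular, \cite[Proposition~6]{AHT}, which is stated without restrictions on the death rates, needs the hypothesis $1-a/d\le2\sqrt{a/h}$. This hypothesis holds throughout \cite[Table~1]{AHT}.

\begin{corollary}
Property {\rm(S)} holds for all death rates with $a\ge d$ if and only if
\[
(m(x),n(x))\in\bigl(\{0\}\times[0,1]\bigr)\cup\bigl([0,1]\times\{1\}\bigr)\quad\text{for all }x>0.
\]
When $F=G$, this leaves only the bilinear and the trilinear models.
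\end{corollary}

\begin{proof}
For $n=1$ and $a\ge d$, the right-hand side of \eqref{cond} is at most $2\eta-2\le0$. For $n<1$, condition \eqref{cond} holds for all $h$ exactly when $m=0$. If $F=G$, the continuous function $m=n$ takes only the values $0$ and $1$, so it is constant.
\end{proof}

\subsection{A lower bound on the infected fraction}

For sublinear helper functions, the unstable states above were found by taking $b$ large. The next result says exactly how severe the infection has to be.

\begin{theorem}\label{thm:45}
Let $F$ and $G$ be sublinear. Every coexistence state with $y^*\le4x^*$ is locally asymptotically stable. The constant $4$ cannot be increased for $F=x$, $G=1$, even if $a>d$ is required. It cannot be increased for $F=G=x$ either, if all death rates are allowed.
\end{theorem}

\begin{proof}
The hypothesis means that $b\le4A$. Put $\delta=\sigma-d\in[0,b]$. Substituting $k=e+\zeta$ in \eqref{Phi} gives
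\begin{equation}\label{Phi2}
\Phi=e^2\bigl(\zeta+d\sigma+(1-m)b\sigma\bigr)-C\zeta e+Ab\zeta(A\sigma+m\zeta),
\end{equation}
where $C=mbd+mb(\delta-A)-A\delta$. Let $0<\zeta<k$, so that $e>0$. By the arithmetic--geometric mean and Cauchy--Schwarz inequalities,
\[
\Phi+C\zeta e\ge2e\sqrt{Ab\zeta(\zeta+d\sigma)(A\sigma+m\zeta)}
\ge\zeta e\bigl(2A\sqrt{b\sigma}+2\sqrt{Ambd\sigma}\bigr).
\]
Since $mb\le4A$ and $d\le\sigma$, we have $mbd\le2\sqrt{Ambd\sigma}$. Since $0\le mb\le4A$, $\delta\le b\le4A$ and $\delta<\sigma$, we also have
\[
mb(\delta-A)-A\delta\le\max(-A\delta,\,3A\delta-4A^2)\le2A\delta<2A\sqrt{b\sigma}.
\]
Hence $\Phi>0$ on $(0,k)$, and Proposition~\ref{prop:test}(1) applies.

For sharpness, take $a=1/2$, $A=1$ and any $b>4$, so that $y^*/x^*=b$. Any pair $\zeta,e>0$ is realized by $h=2(\zeta+e)$. For $m=1$, $n=0$ and $e=b$, formula \eqref{Phi2} gives
\[
\lim_{d\to0}\Phi=b\zeta\bigl(\zeta-b(b-4)\bigr),
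\]
which is negative for small $\zeta$. For $m=n=1$, $\zeta=d^{3/2}$ and $e=2\sqrt d$, it gives $\Phi/d^3\to4-b<0$ as $d\to\infty$. In both cases Proposition~\ref{prop:test}(2) yields an unstable state.
\end{proof}

\section{Sustained oscillations}\label{sec:4}

Throughout this section $F(x)=x$, and the death rates are fixed with $h>4a$. We write $k(x)=h(x-a)$. The equation $k(x)=x^2$ has two roots $A_\pm$, which satisfy
\[
a<A_-<2a<A_+,\qquad A_-A_+=ha.
\]

\subsection{The reduced system}

Given $A>a$ and $M>\mu$, choose
\begin{equation}\label{par}
\lambda=dA+\beta,\quad N=\frac{M}{a\beta},\quad c=\frac h\beta,\quad p=q=1,\quad g=\frac{\alpha A}{G(A)},
\end{equation}
and write the concentration of infected cells as $\beta y$. We introduce a small parameter $\nu>0$ and suppose that
\begin{equation}\label{scal}
\beta=\nu^{-4},\qquad \alpha\Bigl(1-\frac{AG(x)}{xG(A)}\Bigr)=\nu^2\Gamma(x).
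\end{equation}
Here $\Gamma$ is smooth, nondecreasing and independent of $\nu$, with $\Gamma(A)=0<\Gamma'(A)$. We shall arrange this in two ways: either $G$ is fixed and $\alpha=\nu^2$, or $\alpha$ is fixed and $G$ depends on $\nu$. In both cases \eqref{sy} becomes
\begin{equation}\label{sy2}
\left\{\begin{aligned}
\dot x&=d(A-x)+\beta(1-xv),\\
\dot y&=xv-(a+z)y,\\
\dot v&=My-(\mu+w)v,\\
\dot z&=hz(xy-1),\\
\dot w&=w\bigl[\alpha(xv-1)-\nu^2xv\,\Gamma(x)\bigr].
\end{aligned}\right.
\end{equation}
Its coexistence state is $(A,1/A,1/A,A-a,M-\mu)$, so $A$ and $M$ have the same meaning as in Section~\ref{sec:3}.

For $x>a$, define
\[
\Theta(x)=\frac1h\ln\frac{x-a}{A-a}+\frac1M\ln\frac xA,\qquad
\rho(x)=\frac{M\,(k(x)-x^2)}{k(x)\,(Mx+k(x))}.
\]
Let $X:\mathbb R\to(a,\infty)$ be the inverse of $\Theta$, let $\kappa=1-\mu/M$, and put
\[
\varrho=\rho\circ X,\qquad\gamma=\kappa\,\Gamma\circ X,\qquad V(\theta)=\int_0^\theta\gamma .
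\]
The potential $V$ tends to $+\infty$ at both ends, and its only critical point is a nondegenerate minimum at $0$. For $H>0$, set
\begin{equation}\label{J}
J(H)=2\int_{\{V<H\}}\varrho(\theta)\gamma'(\theta)\sqrt{2(H-V(\theta))}\,d\theta .
\end{equation}
We will also use a second form of $J$. Let $T$ be the increasing diffeomorphism of $\mathbb R$ with $V(T(R))=R^2/2$. For $r=\sqrt{2H}$,
\begin{equation}\label{J2}
J=2r^2\int_{-1}^1f(rs)\sqrt{1-s^2}\,ds,\qquad f=\bigl((\varrho\gamma')\circ T\bigr)\,T'.
\end{equation}
It follows that $J$ is analytic on $(0,H_1)$ whenever $\gamma$ is analytic on $\{V<H_1\}$.

We recall Fenichel's theorem \cite{Fen} in the form that we need. Consider a sufficiently smooth system $\xi'=f_1(\xi,\psi,\varepsilon)$, $\psi'=\varepsilon f_2(\xi,\psi,\varepsilon)$. Suppose that, for $\psi$ near a compact box, $\xi=\varphi(\psi)$ is a smooth family of zeros of $f_1(\cdot,\psi,0)$ at which all eigenvalues of $\partial_\xi f_1$ have negative real part. Then, for small $\varepsilon$, there is a locally invariant graph $\xi=\varphi(\psi)+O(\varepsilon)$ over the box, with any prescribed finite smoothness in $(\psi,\varepsilon)$. It contains all nearby equilibria, and a neighbourhood of it is invariantly foliated by exponentially contracting fibres. In particular, an orbitally asymptotically stable periodic orbit of the flow in the interior of the graph keeps this property in the full system. Parameters may be included in $\psi$.

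\begin{proposition}\label{prop:red}
Suppose that $J$ has a zero of finite order at $H_0>0$, where it changes sign from positive to negative. Then, for all small $\nu>0$, system \eqref{sy2} has a stable limit cycle, on which the range of $x$ tends to $X(\{V\le H_0\})$ as $\nu\to0$. If, in addition, $\rho(A)>0$, the coexistence state is unstable for small $\nu$.
\end{proposition}

\begin{proof}
Below, $O(\nu^j)$ denotes $\nu^j$ times a function of the variables and of $\nu$ with as many continuous derivatives as we need.

\emph{Step 1: elimination of $x$.} Take a compact box of positive $(y,v,z,w)$ whose interior contains the arc
\[
\bigl(1/X(\theta),\,1/X(\theta),\,X(\theta)-a,\,M-\mu\bigr),\qquad V(\theta)\le H_0+1.
\]
For the moment, regard $\varepsilon=1/\beta$ and $\nu$ as independent. In the time $\beta t$, the only fast variable is $x$. At $\varepsilon=0$ it has the equilibrium $1/v$, with eigenvalue $-v$. Fenichel's theorem gives a graph $x=1/v+O(\varepsilon)$. Setting $\varepsilon=\nu^4$, we find on this graph
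\begin{align*}
\dot y&=1-(a+z)y+O(\nu^4),&\dot v&=My-(\mu+w)v,\\
\dot z&=hz(y/v-1)+O(\nu^4),&\dot w&=-\nu^2w\,\Gamma(1/v)+O(\nu^4).
\end{align*}

\emph{Step 2: elimination of $y$ and $v$.} Replace $z$ and $w$ by the variables $\theta$ and $u$ defined by
\[
\theta=\frac1h\ln\frac z{A-a}-\frac1M\ln(Av),\qquad w=M(\kappa+\nu u).
\]
Then $z=(A-a)\exp(h\theta)(Av)^{h/M}$, and
\begin{align*}
\tfrac{d}{dt}\ln y&=1/y-a-z+O(\nu^4),&\dot\theta&=\nu u+O(\nu^4),\\
\tfrac{d}{dt}\ln v&=M(y/v-1-\nu u),&\dot u&=-\nu(\kappa+\nu u)\Gamma(1/v)+O(\nu^3).
\end{align*}
Write $X=X(\theta)$ and $k=k(X)$. At $\nu=0$, the two equations on the left have the equilibrium $y=v=1/X$. Their Jacobian matrix there, with respect to $(\ln y,\ln v)$, is
\[
\begin{pmatrix}-X&-k/M\\M&-M\end{pmatrix},
\]
which has negative trace and positive determinant. A second application of Fenichel's theorem gives a graph
\[
\ln y=-\ln X+\nu y_1+O(\nu^2),\qquad\ln v=-\ln X+\nu v_1+O(\nu^2)
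\]
over a box containing $\{u^2/2+V(\theta)\le H_0+1\}$. Let $\ell=(\ln X)'=kM/(MX+k)$. Invariance at order $\nu$ reads
\[
-\ell u=-Xy_1-\frac kMv_1,\qquad-\ell u=M(y_1-v_1-u),
\]
whence
\[
v_1=\frac{M^2(k-X^2)}{(MX+k)^2}\,u=\ell\varrho u.
\]
Thus $1/v=X(\theta-\nu\varrho u)+O(\nu^2)$, and $\kappa\Gamma(1/v)=\gamma-\nu\varrho\gamma'u+O(\nu^2)$. In the time $\tau=\nu t$, the flow on the graph is
\begin{equation}\label{lien}
\frac{d\theta}{d\tau}=u+O(\nu^3),\qquad
\frac{du}{d\tau}=-\gamma+\nu u\Bigl(\varrho\gamma'-\frac\gamma\kappa\Bigr)+O(\nu^2).
\end{equation}

\emph{Step 3: the return map.} The energy $H=u^2/2+V(\theta)$ satisfies
\[
\frac{dH}{d\tau}=\nu u^2(\varrho\gamma'-\gamma/\kappa)+O(\nu^2).
\]
Along an unperturbed oval, $\oint u^2\gamma\,d\tau=-\oint u^2\,du=0$ and $\oint u^2\varrho\gamma'\,d\tau=J(H)$. Near $H_0$, the return map to $\{\theta=0,\ u>0\}$ is therefore the increasing map
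\[
H\longmapsto H+\nu J_\nu(H),\qquad J_\nu=J+O(\nu).
\]
Let $j$ be the order of the zero $H_0$. Fix a small interval around $H_0$ on which $J^{(j)}\ne0$ and $J$ has no other zero. For small $\nu$, the function $J_\nu$ has at most $j$ zeros in it, by Rolle's theorem. It is positive at the left end and negative at the right end. At one of its zeros it must therefore pass from positive to negative. This zero is an asymptotically stable fixed point, and it tends to $H_0$. The corresponding periodic orbit lifts through both graphs to the required stable limit cycle.

Finally, the coexistence state corresponds to the origin in \eqref{lien}. The trace of the linearization there is $\nu\rho(A)\gamma'(0)+O(\nu^2)$, which proves the last assertion.
\end{proof}

\subsection{Existence of a stable limit cycle}

The following result covers the bilinear law $G=1$, the saturating laws $G=x/(1+\varepsilon x)$ with $\varepsilon>0$, and the powers $G=x^n$ with $0<n<1$.

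\begin{theorem}\label{thm:one}
Let $F(x)=x$ and $h>4a$. Let $G$ be real analytic, sublinear, and not a multiple of $x$. Then, for some free parameters, the coexistence state of \eqref{sy} is unstable and there is a stable limit cycle.
\end{theorem}

\begin{proof}
The derivative of $G(x)/x$ is negative outside a discrete subset of $(0,\infty)$. Changing the unit of $x$ and $y$ by a factor $s$ replaces $G(x)$ by $G(sx)$ and only rescales $\lambda$, $N$ and $c$. We may thus assume that this derivative is negative at $a$ and at $2a$. Take
\[
A=2a,\qquad M>\mu,\qquad\alpha=\nu^2,\qquad\Gamma(x)=1-\frac{AG(x)}{xG(A)}.
\]
Since $\rho(2a)>0$, we have $J(H)>0$ for small $H$. Next, by \eqref{J},
\[
\frac{J(H)}{2\kappa\sqrt{2H}}=\int_a^\infty\rho(x)\Gamma'(x)\max\Bigl(1-\frac{V(\Theta(x))}H,\,0\Bigr)^{1/2}dx.
\]
The positive part of $\rho\Gamma'$ is supported in $[A_-,A_+]$, so its contribution is bounded. The negative part is not integrable, because $\Gamma'(a)>0$ and $\rho(x)\sim-a/(h(x-a))$ as $x\downarrow a$. By monotone convergence, $J(H)<0$ for large $H$. As $J$ is analytic on $(0,\infty)$, it has a zero of finite order where it passes from positive to negative. Proposition~\ref{prop:red} completes the proof.
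\end{proof}

\subsection{Arbitrarily many stable limit cycles}

We now keep $\alpha$ fixed as well, and bend the trilinear law by an arbitrarily small amount.

\begin{theorem}\label{thm:many}
Let $F(x)=x$. Fix $d,a,\mu,h,\alpha>0$ with $h>4a$, and an integer $K\ge1$. There is a smooth convex function $\Lambda$ on $[0,\infty)$, with $\Lambda(0)=0$ and $\Lambda''$ compactly supported, such that the following holds for every sufficiently small $\varepsilon>0$. The function
\[
G(x)=x-\varepsilon\Lambda(x)
\]
is increasing and concave and, for suitable $\lambda,\beta,N,p,q,c,g$ depending on $\varepsilon$, system \eqref{sy} has a locally asymptotically stable coexistence state and at least $K$ stable limit cycles.
\end{theorem}

\begin{proof}
We take $A$ close to $A_-$ and prescribe $\Gamma$ near $A$ through
\[
\gamma(\theta)=\theta+\sum_{j=1}^{2K}\gamma_j\theta^{2j}.
\]
Let $L_j$ be the coefficient of $R^{2j}$ in the function $f$ of \eqref{J2}. For small $r$,
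\begin{equation}\label{series}
J=\sum_{j\ge0}c_jL_jr^{2j+2},\qquad c_j=2\int_{-1}^1s^{2j}\sqrt{1-s^2}\,ds>0,
\end{equation}
and $L_0=\rho(A)$.

\emph{Step 1: the coefficients are independent.} Let $A=A_-$. Then $\varrho(\theta)=\theta\varrho_1(\theta)$ with $\varrho_1(0)>0$. Since $T'=R/\gamma(T)$,
\[
f(R)=R\,\varrho_1(T)\,\frac{T\gamma'(T)}{\gamma(T)},\qquad T=T(R)=R+O(R^2).
\]
The number $\gamma_j$ first enters $T$ at order $R^{2j}$. It first enters $\theta\gamma'/\gamma$ through the term $(2j-1)\gamma_j\theta^{2j-1}$. Hence, for $1\le j\le2K$,
\[
L_j=(2j-1)\varrho_1(0)\gamma_j+(\text{a polynomial in }\gamma_1,\dots,\gamma_{j-1}).
\]
So $L_1,\dots,L_{2K}$ can be prescribed freely, and the $\gamma_j$ depend continuously on them. In particular,
\[
L_1=\varrho_1'(0)+\varrho_1(0)\gamma_1=\tfrac12(\varrho'\gamma')'(0).
\]
We start from $L_1=\dots=L_{2K-1}=0$ and $L_{2K}=-1$.

\emph{Step 2: this choice is compatible with concavity.} Put
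\[
S(x)=x^2\Gamma'(x),\qquad B(x)=\frac{\rho'(x)}{x^2\Theta'(x)^2}.
\]
Then $\varrho'\gamma'=\kappa\,(SB)\circ X$, so $L_1=0$ means that $(SB)'(A_-)=0$. As $M\to\infty$, we have $\rho\to1/x-x/k(x)$ and $\Theta'\to1/k(x)$, locally uniformly with all derivatives. Hence $B$ tends in the same sense to
\[
B_\infty(x)=\frac{ha}{x^2}-\frac{k(x)^2}{x^4}.
\]
Using $k(A_-)=A_-^2$ and $A_-A_+=ha$, we compute
\[
B_\infty(A_-)=\frac{A_+}{A_-}-1>0,\qquad B_\infty'(A_-)=\frac{2h(A_--3a)}{A_-^3}<0.
\]
We fix $M$ at the outset so large that $B(A_-)>0>B'(A_-)$. As $S(A_-)>0$, it follows that $S'(A_-)>0$. There is thus a compact interval $I\subset(a,\infty)$ around $A_-$ on which $S>0$ and $S'>0$. These inequalities survive all small changes of $A$ and of the $\gamma_j$.

\emph{Step 3: creating sign changes.} View $J$ as a function of $r$. Choose $r_{2K}>0$ so small that $J(r_{2K})<0$ and that $X(\{V\le r_{2K}^2/2\})$ lies in the interior of $I$. Each perturbation below is taken small enough to preserve this inclusion, the conclusion of Step~2, and all signs already obtained.

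For $j=2K-1,\dots,1$ in turn, give $L_j$ a small value with the sign of $(-1)^{j+1}$, keeping the other $L_i$, $i\le2K$, fixed. It is then the first nonzero coefficient in \eqref{series}, so $J$ has its sign at some $r_j\in(0,r_{j+1})$. Last, decrease $A$ slightly below $A_-$. We obtain
\[
J(r_{2i-1})>0>J(r_{2i}),\qquad i=1,\dots,K.
\]
By analyticity, $J$ has $K$ distinct zeros of finite order where it passes from positive to negative.

\emph{Step 4: the helper function.} Extend $S$ from $I$ to a smooth nondecreasing function on $[0,\infty)$ that vanishes near $0$ and is constant for large $x$. Define
\[
\Gamma(x)=\int_A^x\frac{S(\xi)}{\xi^2}\,d\xi,\qquad\Lambda(x)=\frac{x\Gamma(x)}\alpha .
\]
This does not change $J$ for $r\le r_{2K}$. The function $\Lambda''=S'/(\alpha x)$ is nonnegative and compactly supported, so $\Lambda'$ is bounded. For small $\varepsilon=\nu^2$, the function $G=x-\nu^2\Lambda$ is therefore increasing and concave, and it satisfies \eqref{scal}. With $\beta=\nu^{-4}$ and the parameters \eqref{par}, Proposition~\ref{prop:red} gives $K$ stable limit cycles. They are distinct for small $\nu$, since their ranges in $x$ have distinct limits.

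At the coexistence state we have $m=1$, $n\in[0,1]$ and $a<A<A_-$. Hence $\Delta(A,\sigma)\ge A^2-k(A)>0$, and this state is locally asymptotically stable by \eqref{suff}.
\end{proof}

\section{A numerical example}\label{sec:5}

The loss of stability can be seen without any limiting process. Let $F(x)=x$ and
\begin{gather*}
\lambda=8.1,\quad d=0.1,\quad\beta=0.01,\quad a=0.2,\quad N=4000,\quad\mu=3,\\
c=0.4,\quad h=8,\quad p=0.001,\quad q=0.01,\quad\alpha=0.12,\quad g=0.00015.
\end{gather*}
The first eight values lie in the ranges of \cite[Table~1]{AHT}. The values of $p$, $q$ and $\alpha$ are those of the simulations in \cite{AHT}, where $g=0.00013$. For every sublinear $G$ with $G(1)=1$, the coexistence state is
\[
E^*=(1,\,20,\,800,\,200,\,1700),
\]
with $b=8$, $A=0.4$, $M=20$, $k=1.6$ and $l=2.04$.

For $G(x)=x$, this state is locally asymptotically stable by Corollary~\ref{cor:rigid}. For the saturating function $G(x)=4x/(3+x)$, we have $n=3/4$ and $\sigma=2.1$, and \eqref{chi} gives exactly
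\[
\chi(s)=s^5+28.5s^4+168.88s^3+114.06s^2+8.1776s+6.8544.
\]
Rounded to two decimals, the first column of the Routh array is
\[
1,\quad28.5,\quad164.88,\quad112.69,\quad-2.09,\quad6.85.
\]
The same equilibrium thus has two eigenvalues with positive real part.

\section{Conclusion}\label{sec:6}

We have determined the helper functions for which the coexistence states of \eqref{sy} are locally stable for all free parameters. With trilinear CTL growth, $a\ge d$ and $h>4a$, the antibody growth function of \cite{AHT} is the only one. Arbitrarily close to it there are concave laws that admit arbitrarily many stable limit cycles beside a stable equilibrium, so local stability does not imply global stability in the concave class. In that construction the amplitudes of the cycles in $x$ have positive limits, while $\lambda$ and $\beta$ grow without bound as the perturbation shrinks.

The results also show where the choice of the growth functions is harmless. For sublinear helper functions, the coexistence state is locally stable as soon as $h\le4a$, or at most four fifths of the CD4$^+$ cells are infected. Both conditions hold in the simulations of \cite{AHT}. Instability is confined to short-lived CTLs and a heavily infected pool of target cells. We have not addressed the global dynamics of the exactly trilinear model, or the associated optimal control problem.

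\begin{thebibliography}{99}

\bibitem{AHT18} K. Allali, S. Harroudi and D. F. M. Torres, Analysis and optimal control of an intracellular delayed HIV model with CTL immune response, \emph{Math. Comput. Sci.} \textbf{12} (2018), 111--127.

\bibitem{AHT} K. Allali, S. Harroudi and D. F. M. Torres, Optimal control of an HIV model with a trilinear antibody growth function, \emph{Discrete Contin. Dyn. Syst. Ser. S} \textbf{15} (2022), no.~3, doi:10.3934/dcdss.2021148. Numbering as in arXiv:2105.10291.

\bibitem{AV} B. D. O. Anderson and S. Vongpanitlerd, \emph{Network Analysis and Synthesis}, Prentice-Hall, 1973.

\bibitem{Av} F. Avram, Threshold networks: global convergence, arbitrary multistability, and cusp bifurcations, arXiv:2611.41786.

\bibitem{BL} T. R. Blows and N. G. Lloyd, The number of small-amplitude limit cycles of Li\'enard equations, \emph{Math. Proc. Cambridge Philos. Soc.} \textbf{95} (1984), 359--366.

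\bibitem{CRS} R. Culshaw, S. Ruan and R. J. Spiteri, Optimal HIV treatment by maximising immune response, \emph{J. Math. Biol.} \textbf{48} (2004), 545--562.

\bibitem{Fen} N. Fenichel, Geometric singular perturbation theory for ordinary differential equations, \emph{J. Differential Equations} \textbf{31} (1979), 53--98.

\bibitem{GH} J. Guckenheimer and P. Holmes, \emph{Nonlinear Oscillations, Dynamical Systems, and Bifurcations of Vector Fields}, Springer, 1983.

\bibitem{HT} S. Hou and X. Tian, Stability and Hopf bifurcation analysis of an HIV infection model with latent reservoir, immune impairment and delayed CTL immune response, arXiv:2503.21143.

\bibitem{Liu} W.-M. Liu, Nonlinear oscillations in models of immune responses to persistent viruses, \emph{Theor. Popul. Biol.} \textbf{52} (1997), 224--230.

\bibitem{WL} L. Wang and M. Y. Li, Mathematical analysis of the global dynamics of a model for HIV infection of CD4$^+$ T cells, \emph{Math. Biosci.} \textbf{200} (2006), 44--57.

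\bibitem{Wod} D. Wodarz, Hepatitis C virus dynamics and pathology: the role of CTL and antibody responses, \emph{J. Gen. Virol.} \textbf{84} (2003), 1743--1750.

\bibitem{YTZ} P. Yu, W. Tang and Y. Zeng, A Hopf bifurcation of maximal codimension five in an SIRS epidemic model with nonlinear incidence rate, arXiv:2609.38874.

\bibitem{ZX} Y. Zhao and Z. Xu, Global dynamics for a delayed hepatitis C virus infection model, \emph{Electron. J. Differential Equations} \textbf{2014} (2014), no.~132, 1--18.

\end{thebibliography}

\end{document}
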